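\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{problem}{\bf Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\wa}{\mathsf{a}}
\newcommand{\wb}{\mathsf{b}}

\title{\LARGE \bf Deciding the Existence of Finite Bisimulations\\ for Rational Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the problem of deciding whether a discrete-time switched linear system with rational matrices and given semialgebraic regions of interest has a finite bisimulation, with transitions labeled by the active subsystem. We show that the problem is decidable, and coNEXPTIME-complete, in two settings. The first is the whole state space, with arbitrary subsystems. The second is a compact sublevel set of a common Lyapunov function with contraction rate less than one, where the regions may touch the origin. In the first setting, the standard bisimulation algorithm either stops within $2^{O(n^2\log n)}$ rounds, where $n$ is the dimension, or never stops. In the second setting, decidability extends to polynomial subsystems with rational coefficients and invertible Jacobians at the origin. The problem on a sublevel set becomes undecidable for polynomial subsystems if these Jacobians may be singular, and for linear subsystems if the contraction rate may equal one.
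\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Finite abstractions make it possible to apply model checking and automata games to systems with a continuous state. The most faithful abstraction is a bisimulation quotient, which satisfies the same temporal logic formulas as the system itself \cite{Milner,AHLP}. A finite quotient need not exist. The standard bisimulation algorithm finds one when there is one, and otherwise runs forever. It therefore never gives a negative answer, and a user cannot tell a slow computation from a hopeless one.

In this paper, we show that existence can be decided for switched linear systems with rational data, when transitions are labeled by subsystems. We treat arbitrary such systems on $\R^n$, and stable ones on a compact sublevel set of a common Lyapunov function with contraction rate $\rho<1$. The observed regions are arbitrary semialgebraic sets. In both settings, a finite quotient exists exactly when it exists for certain autonomous systems obtained by periodic switching. On $\R^n$, the bisimulation algorithm stops within $2^{O(n^2\log n)}$ rounds if it stops at all, whatever the regions, the coefficients and the number of subsystems (Thm.~\ref{thm:main}). The decision problem is coNEXPTIME-complete, and it is solvable in polynomial time for fixed $n$ (Thm.~\ref{thm:complexity}). In the stable setting, it remains decidable for polynomial subsystems with invertible Jacobians at the origin (Thm.~\ref{thm:poly}). It is undecidable on a sublevel set if we allow either $\rho=1$ or quadratic subsystems with singular Jacobians (Thms.~\ref{thm:marginal} and~\ref{thm:singular}).

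Earlier work has mostly identified classes of systems and observations for which a finite quotient is guaranteed. These include timed automata \cite{AD}, o-minimal hybrid systems \cite{LPS}, and controllable linear systems with suitable partitions \cite{TP}. Incrementally stable switched systems have finite approximate bisimulations \cite{GPT}. Fan and Tarraf \cite{FT} gave separate sufficient and necessary conditions for linear systems with finitely many inputs, when the partition may be chosen freely. Our starting point is the work of Aydin Gol, Ding, Lazar and Belta \cite{GDLB}. They constructed a finite quotient for every switched linear system with a polyhedral Lyapunov function, on a sublevel set in which a neighborhood of the origin is treated as a single region. That neighborhood hides all long-term behavior. We determine when it can be dispensed with. To our knowledge, decidability was not known in either of our settings.

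Our approach is to study the preimages of the regions under all products of the subsystem matrices. For invertible matrices, these preimages form an orbit of a group of rational matrices, with a semialgebraic stabilizer. We bound the size of such an orbit, when it is finite, in terms of $n$ alone. A rank argument then reduces singular matrices to the invertible case, and shows that the absence of a finite quotient always has a certificate of exponential size.

The closest work concerns matrix semigroups. A finitely generated matrix semigroup is finite if each element has finitely many powers \cite{MZ}. Over $\Q$, finiteness is decidable \cite{MS,Jacob}, even in polynomial space \cite{AGLSW}, and every element of a finite semigroup is a product of $2^{O(n^2\log n)}$ generators \cite{BHKST}. Our semigroups are typically infinite even when the quotient is finite. Guttenberg, Lhote, Shirmohammadi and Worrell \cite{GLSW1} proved finiteness criteria and length bounds for quotients of matrix semigroups, and applied them to weighted automata \cite{GLSW2}. They consider two-sided congruences that are either Zariski closed or assumed to have boundedly many classes on group-like subsemigroups. Our relation is one-sided and defined by inequalities, and the bound has to be proved. Prop.~\ref{prop:shorten} adapts the graph argument of \cite{HOPW,BHKST} to this situation. Prop.~\ref{prop:index} combines the methods of Skolem and Minkowski \cite{Cassels,Serre}; see \cite{LMMSW} for a related bound on components of algebraic groups.

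Sec.~\ref{sec:prelim} collects background material, and Sec.~\ref{sec:problem} states the problem. The decision procedure is developed in Sec.~\ref{sec:decide}, and the complexity is determined in Sec.~\ref{sec:complexity}. Sec.~\ref{sec:limits} treats polynomial subsystems and the undecidable cases. We conclude in Sec.~\ref{sec:concl}.

\section{PRELIMINARIES}\label{sec:prelim}

We write $\Z_+$ and $\R_+$ for the non-negative integers and reals. The set of finite words over $\Sigma$ is $\Sigma^*$, and $|w|$ is the length of a word $w$. A \emph{factor} of $w$ is a block of consecutive letters. A set is \emph{semialgebraic} if it is a Boolean combination of sets defined by polynomial inequalities. By the Tarski--Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic, and first-order sentences over $\R$ with rational coefficients are decidable \cite{BCR}.

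\subsection{Transition systems and bisimulations}

\begin{definition}
A \emph{deterministic transition system} is a tuple $\TS=(Q,\Sigma,\delta,\Pi,h)$, with a set of states $Q$, finite sets of inputs $\Sigma$ and observations $\Pi$, a transition map $\delta:Q\times\Sigma\to Q$, and an observation map $h:Q\to2^\Pi$.
\end{definition}

\begin{definition}
An equivalence relation $\sim$ on $Q$ is a \emph{bisimulation} if $x\sim x'$ implies $h(x)=h(x')$ and $\delta(x,\sigma)\sim\delta(x',\sigma)$ for all $\sigma\in\Sigma$. It is \emph{finite} if it has finitely many classes. The classes are the states of the \emph{bisimulation quotient}.
\end{definition}

The \emph{bisimulation algorithm} computes relations $\sim_0,\sim_1,\ldots$. Here $x\sim_0x'$ if $h(x)=h(x')$, and $x\sim_{k+1}x'$ if $x\sim_kx'$ and $\delta(x,\sigma)\sim_k\delta(x',\sigma)$ for all $\sigma$. It stops after $k$ \emph{rounds} if $k$ is the first index for which $\sim_k$ and $\sim_{k+1}$ coincide. In that case $\sim_k$ is the coarsest bisimulation, and it is finite.

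\subsection{Semialgebraic matrix groups}

For a subgroup $G$ of $\GL_r(\R)$, let $\overline G$ be its Zariski closure in $\GL_r(\R)$. For a Zariski closed subgroup $Z$, let $Z^+$ be the component of the identity in the Euclidean topology. It is a semialgebraic normal subgroup of finite index. We use four standard facts.

(F1) \emph{A semialgebraic subgroup $H$ of $\GL_r(\R)$ contains $\overline H^{\,+}$.} Indeed, $H$ has the same dimension as $\overline H$ \cite[Sec.~2.8]{BCR}, so it is an open subgroup of $\overline H$.

(F2) \emph{If $Z$ is the group of real points of a Zariski connected algebraic subgroup of $\GL_r(\mathbb C)$ defined over $\R$, then $[Z:Z^+]\le2^r$.} This follows from Matsumoto's theorem that a maximal split torus meets every component of $Z$ \cite[14.4--14.5]{BT}.

(F3) \emph{A Zariski closed group of unipotent real matrices is connected.} With $g$, it contains $\exp(t\log g)$ for all $t\in\R$.

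(F4) \emph{Let $p$ be an odd prime, and let $g\in\GL_r(\Q)$ have $p$-integral entries with $g\equiv I\pmod p$. A complex polynomial in the matrix entries that vanishes at $g^k$ for infinitely many $k\in\Z_+$ vanishes at $g$.} By expanding the coefficients in a basis over $\Q$, it suffices to treat a rational polynomial $P$. Then $P(\exp(t\log g))$ is a power series in $t$ that converges on the $p$-adic integers and has infinitely many zeros there. It is zero by Strassmann's theorem \cite{Cassels}.

\section{PROBLEM FORMULATION}\label{sec:problem}

We consider switched systems on $\R^n$ of the form
\begin{equation}\label{eq:sys}
x_{k+1}=f_{\sigma_k}(x_k),\qquad \sigma_k\in\Sigma,\quad k\in\Z_+,
\end{equation}
where $\Sigma$ is finite and each $f_\sigma$ is a polynomial map with rational coefficients. The system is \emph{linear} if $f_\sigma(x)=A_\sigma x$ with $A_\sigma\in\Q^{n\times n}$. These matrices may be singular. The regions of interest $\{\mr_i\}_{i\in\Pi}$ are finitely many semialgebraic sets, given by quantifier-free formulas with rational coefficients. Coefficients are encoded in binary and degrees in unary.

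The \emph{working set} $\mx\subseteq\R^n$ satisfies $f_\sigma(\mx)\subseteq\mx$ for all $\sigma$. We distinguish a global and a stable setting.
\begin{itemize}
\item[(G)] $\mx=\R^n$, and no stability is assumed.
\item[(S)] $\mx=\{x\mid V(x)\le\Gamma\}$ is compact, where $\Gamma>0$ and $V:\R^n\to\R_+$ is continuous and vanishes exactly at the origin. For some $\rho\in(0,1)$, we have $V(f_\sigma(x))\le\rho V(x)$ for all $x\in\mx$ and $\sigma\in\Sigma$.
\end{itemize}
The setting of \cite{GDLB} is (S) with linear subsystems, $V(x)=\|Lx\|_\infty$, polytopic regions, and an observation that is constant on a smaller sublevel set.

\begin{example}\label{ex:run}
Let $\Sigma=\{1,2\}$ and
\[
A_1=\frac12\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
A_2=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Then (S) holds with $V(x)=\|x\|_\infty$, $\rho=3/4$ and $\mx=[-1,1]^2$. We observe either the triangle $\{|x_2|\le x_1\le1/2\}$ or the square $[0,1/2]^2$. Both have a vertex at the origin.
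\end{example}

\begin{definition}
The \emph{embedding transition system} of \eqref{eq:sys} is $\TS_e=(\mx,\Sigma,\delta,\Pi,h)$, where $\delta(x,\sigma)=f_\sigma(x)$ and $h(x)=\{i\in\Pi\mid x\in\mr_i\}$.
\end{definition}

\begin{problem}\label{prob:main}
Given a system \eqref{eq:sys}, a working set and regions of interest, decide whether $\TS_e$ has a finite bisimulation.
\end{problem}

\begin{remark}
In setting (G), affine subsystems $x\mapsto A_\sigma x+b_\sigma$ reduce to linear ones. It suffices to use the maps $(x,t)\mapsto(A_\sigma x+tb_\sigma,t)$ and the regions $\mr_i\times\{1\}$. This covers linear control systems on $\R^n$ with finitely many rational input values.
\end{remark}

\section{DECIDING THE EXISTENCE OF THE QUOTIENT}\label{sec:decide}

For $w=\sigma_1\cdots\sigma_k$, let $f_w=f_{\sigma_1}\circ\cdots\circ f_{\sigma_k}$ and $h_w=h\circ f_w$. In the linear case, let $A_w=A_{\sigma_1}\cdots A_{\sigma_k}$. The last letter of a word thus acts first. Note that $x\sim_kx'$ if and only if $h_w(x)=h_w(x')$ for all $|w|\le k$.

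In setting (G), we write $f\approx f'$ for two maps if $h\circ f=h\circ f'$ on $\R^n$. In setting (S), we consider continuous maps that fix the origin, and write $f\approx f'$ if $h\circ f=h\circ f'$ on some neighborhood of the origin. In both cases,
\begin{equation}\label{eq:right}
f\approx f'\quad\Longrightarrow\quad f\circ g\approx f'\circ g.
\end{equation}
We identify matrices with linear maps. On real matrices, $\approx$ is a semialgebraic relation. Two words are \emph{equivalent}, written $w\approx w'$, if $f_w\approx f_{w'}$. Equivalence of words is decidable.

\begin{proposition}\label{prop:orbit}
For any working set, $\TS_e$ has a finite bisimulation if and only if there are finitely many distinct restrictions $h_w|_\mx$, $w\in\Sigma^*$. In settings (G) and (S), this holds if and only if $\approx$ has finitely many classes of words.
\end{proposition}
\begin{proof}
Each $h_w$ is constant on the classes of any bisimulation. A finite bisimulation therefore allows only finitely many $h_w|_\mx$. Conversely, agreement of all the $h_w$ defines a bisimulation, which is finite if there are finitely many $h_w|_\mx$. This proves the first claim, and also the second in setting (G).

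In setting (S), $\mx$ is a neighborhood of the origin, so finitely many restrictions give finitely many classes. Conversely, let $W$ be a finite set of representatives of all classes that includes the empty word. Every neighborhood of the origin contains a sublevel set of $V$. Hence there is a set $\md=\{V\le\Gamma'\}$, with $0<\Gamma'\le\Gamma$, on which each $h_{w\sigma}$ with $w\in W$ and $\sigma\in\Sigma$ agrees with some $h_{w'}$, $w'\in W$. Since $f_\sigma(\md)\subseteq\md$, induction on $|u|$ shows that every $h_u$ agrees on $\md$ with some $h_{w}$, $w\in W$. Choose $k$ with $\rho^k\Gamma\le\Gamma'$. If $|v|=k$, then $f_v(\mx)\subseteq\md$, so $h_{uv}=h_{wv}$ on $\mx$. Thus there are finitely many restrictions.
\end{proof}

In particular, the answer in setting (S) does not depend on $V$ or $\Gamma$, and we need not include them in the input. If $h$ is constant near the origin, all words are equivalent, and we recover the existence statement of \cite{GDLB}.

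For the rest of this section the system is linear, and (G) or (S) holds. We set
\begin{equation}\label{eq:const}
N=4^n(2n)!,\quad B=2^{n+1}+1,\quad T=(NB^2)^{n+1}.
\end{equation}
Then $T=2^{O(n^2\log n)}$. The number $N$ comes from the following bound, which is independent of the complexity of $H$.

\begin{proposition}\label{prop:index}
Let $G$ be the group generated by a finite set $Y\subset\GL_r(\Q)$, and let $H$ be a semialgebraic subgroup of $\GL_r(\R)$. Suppose that every product of elements of $Y$ has a positive power in $H$. Then $[G:G\cap H]\le4^r(2r)!$.
\end{proposition}
\begin{proof}
Take the Zariski closure of $H$ in $\GL_r(\mathbb C)$, and let $Z$ be the group of real points of its Zariski identity component. Then $Z$ has finite index in $\overline H$. By (F1) and (F2), $Z^+\subseteq H$ and $[Z:Z^+]\le2^r$. It suffices to show that $\iota:=[G:G\cap Z]$ divides $2^r(2r)!$.

Let $p$ be an odd prime that divides no denominator in the matrices of $Y$ or in their inverses. Let $G_p$ be the kernel of the reduction $G\to\GL_r(\mathbb F_p)$, and let $Y^*$ be the monoid generated by $Y$. Every $g\in Y^*\cap G_p$ has a positive power in $Z$, so $g\in Z$ by (F4).

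These elements generate $G_p$. Indeed, $Y^*$ maps onto the finite group $G/G_p$. We may therefore choose coset representatives $t_i\in Y^*$, one of them $I$, and elements $s_i\in Y^*$ with $t_is_i\in G_p$. By Schreier's lemma, $G_p$ is generated by those $t_iyt_j^{-1}$, $y\in Y$, that lie in $G_p$. Each of them equals $(t_iys_j)(t_js_j)^{-1}$, and both brackets lie in $Y^*\cap G_p$. Hence $G_p\subseteq Z$, and $\iota$ divides
\begin{equation}\label{eq:order}
|\GL_r(\mathbb F_p)|=p^{r(r-1)/2}\prod_{i=1}^r(p^i-1)
\end{equation}
for every sufficiently large prime $p$.

Let $\ell$ be a prime and $v_\ell$ the $\ell$-adic valuation. If $\ell$ is odd, use Dirichlet's theorem to choose a large $p$ that is a primitive root modulo $\ell^2$. Then $v_\ell(p^i-1)$ equals $1+v_\ell(i)$ if $\ell-1$ divides $i$, and $0$ otherwise. With $k=\lfloor r/(\ell-1)\rfloor$, \eqref{eq:order} gives
\[
v_\ell(\iota)\le k+v_\ell(k!)=v_\ell((\ell k)!)\le v_\ell((2r)!).
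\]
If $\ell=2$, choose $p\equiv3\pmod 8$. Then $v_2(p^i-1)\le2+v_2(i)$, so $v_2(\iota)\le2r+v_2(r!)=r+v_2((2r)!)$.
\end{proof}

We next locate groups among products of singular matrices.

\begin{definition}
A word $v$ is a \emph{loop} of a word $y$ if $\ker A_{yv}=\ker A_y$. An \emph{obstruction} consists of words $u,y$ and loops $v_0,\ldots,v_N$ of $y$ such that the $N+1$ words $uyv_i$ are pairwise inequivalent. Its \emph{length} is $\max_i|uyv_i|$.
\end{definition}

Suppose that $A_y$ has rank $r\ge1$, and write $A_y=EF$ with $E\in\Q^{n\times r}$ and $F\in\Q^{r\times n}$. Then $v$ is a loop of $y$ if and only if $FA_v=g_vF$ for some $g_v\in\GL_r(\Q)$. Concatenations of loops are loops, and $g_{vv'}=g_vg_{v'}$. For a word $u$, let
\begin{equation}\label{eq:H}
H=\{g\in\GL_r(\R)\mid A_uEgF\approx A_uEF\}.
\end{equation}
Let $F^\dagger$ be a right inverse of $F$. Apply \eqref{eq:right} with the matrices $F^\dagger kF$, $k\in\GL_r(\R)$. This shows that the equivalence relation $A_uEgF\approx A_uEg'F$ on $\GL_r(\R)$ is invariant under right multiplication. It follows that $H$ is a semialgebraic subgroup and that
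\begin{equation}\label{eq:coset}
A_uEgF\approx A_uEg'F\quad\Longleftrightarrow\quad Hg=Hg'.
\end{equation}

\begin{proposition}\label{prop:shorten}
If there is no obstruction of length at most $2T$, then every word of length $T$ is equivalent to a shorter word.
\end{proposition}
\begin{proof}
Let $K=NB^2$, $b=2^n$ and $|w|=T=K^{n+1}$. By the rank of a word we mean the rank of its matrix.

\emph{Step 1: blocks of equal rank.} For $0\le j\le n+1$, let $r_j$ be the largest rank of a factor of $w$ of length $K^j$. These $n+2$ numbers are non-increasing and lie in $\{0,\ldots,n\}$. So $r_j=r_{j+1}=:r$ for some $j$. Take a factor of length $K^{j+1}$ and rank $r$, and split it as $y_1\cdots y_K$ with $|y_i|=K^j$. Every nonempty product of consecutive blocks has rank exactly $r$. If $r=0$, we can delete $y_2$ without changing $A_w$. Assume $r\ge1$, and write $A_{y_i}=E_iF_i$ as above.

\emph{Step 2: a graph on the blocks.} On $\{1,\ldots,K\}$, draw an edge $i\to i'$ if $F_iE_{i'}$ is invertible. All edges $e_i:i\to i+1$ are present. To a walk $\pi=(i_0,\ldots,i_k)$ we attach the word $y(\pi)=y_{i_1}\cdots y_{i_k}$ and the invertible matrix $\gamma(\pi)=(F_{i_0}E_{i_1})\cdots(F_{i_{k-1}}E_{i_k})$. Then
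\begin{equation}\label{eq:walk}
F_{i_0}A_{y(\pi)}=\gamma(\pi)F_{i_k}.
\end{equation}
By the Cauchy--Binet formula, the $K\times K$ matrix with entries $\Delta(i,i')=\det(F_iE_{i'})$ has rank at most $\binom nr\le b$. This has two consequences.

First, a shortest walk $(i_0,\ldots,i_k)$ between two vertices has $k\le b$. Indeed, the matrix $(\Delta(i_{s-1},i_t))_{s,t=1}^k$ is triangular with nonzero diagonal.

Second, there are at most $2b+1=B$ strongly connected components. The components are intervals. Let $c_1<\cdots<c_k$ be the vertices $c$ for which $c$ and $c+1$ lie in different components. If $t\le s-2$, then $\Delta(c_s,c_t+1)=0$, since such an edge would put $c_{s-1}$ and $c_{s-1}+1$ on a cycle. Restricting $s$ and $t$ to odd values gives a triangular matrix with nonzero diagonal. Hence $\lceil k/2\rceil\le b$.

Some component $\{a,\ldots,c\}$ therefore has at least $NB$ vertices. Let $u$ be the part of $w$ that precedes $y_a$, and define $H$ by \eqref{eq:H} with $E=E_a$ and $F=F_a$.

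\emph{Step 3: a small set of cosets.} Let $Y$ be the set of matrices $\gamma(\pi)$, where $\pi$ is a closed walk at $a$ of length at most $B$. Let $G$ be the group generated by $Y$. Let $O_k$ be the set of cosets $Hg$ in which $g$ is a product of at most $k$ elements of $Y$.

By \eqref{eq:walk}, the word of a closed walk $\pi$ at $a$ is a loop of $y_a$ with matrix $\gamma(\pi)$. If $|O_N|>N$, then \eqref{eq:coset} gives an obstruction of length at most $T+NBK^j\le2T$. So $|O_N|\le N$, and the chain $O_0\subseteq O_1\subseteq\cdots$ is constant from $O_{N-1}$ on. Each element of $Y$ maps the finite set $O_{N-1}$ injectively into itself, and hence permutes it. Thus $Hg\in O_{N-1}$ for every $g\in G$.

\emph{Step 4: the replacement.} For $a\le i\le c$, choose walks $\alpha_i$ from $a$ to $i$ and $\beta_i$ from $i$ to $a$ of length at most $b$, with $\alpha_a$ of length zero. For $a\le i<c$,
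\[
\gamma(\alpha_ie_i)\gamma(\alpha_{i+1})^{-1}
=\gamma(\alpha_ie_i\beta_{i+1})\,\gamma(\alpha_{i+1}\beta_{i+1})^{-1},
\]
and the right side lies in $G$. Multiplying these identities gives $\gamma(e_a\cdots e_{c-1})=g\,\gamma(\alpha_c)$ with $g\in G$. By Step 3, $Hg=H\gamma(\pi)$ for a closed walk $\pi$ at $a$ of length at most $(N-1)B$. From \eqref{eq:right}, \eqref{eq:coset} and \eqref{eq:walk},
\begin{align*}
A_{uy_a\cdots y_c}&=A_uE_a\,g\,F_aA_{y(\alpha_c)}\\
&\approx A_uE_a\gamma(\pi)F_aA_{y(\alpha_c)}=A_{uy_ay(\pi)y(\alpha_c)}.
\end{align*}
We have replaced $c-a\ge NB-1$ blocks by at most $(N-1)B+b<NB-1$ blocks of the same length. Appending the rest of $w$ preserves equivalence by \eqref{eq:right}.
\end{proof}

The resulting test is Alg.~\ref{alg:test}. Its correctness is part of the next theorem.

\begin{algorithm}[h]
\caption{Existence test}\label{alg:test}
\begin{algorithmic}[1]
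\REQUIRE System \eqref{eq:sys}, regions $\{\mr_i\}_{i\in\Pi}$, the setting (G) or (S), and a bound $T$.
\STATE Let $W$ contain only the empty word.
\FOR{$k=1,\ldots,T$}
\FOR{each $w\in W$ with $|w|=k-1$ and each $\sigma\in\Sigma$}
\STATE Add $w\sigma$ to $W$ if it is equivalent to no word of $W$.
\ENDFOR
\STATE If no word of length $k$ was added, return ``yes''.
\ENDFOR
\STATE Return ``no''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a rational switched linear system with semialgebraic regions in setting (G) or (S), and let $T$ be as in \eqref{eq:const}. The following are equivalent.
\begin{itemize}
\item[(a)] $\TS_e$ has a finite bisimulation.
\item[(b)] For all words $u$ and all nonempty words $v$, the autonomous system $x_{k+1}=A_vx_k$ on $\mx$ with observation map $h_u$ has a finite bisimulation.
\item[(c)] There is no obstruction of length at most $2T$.
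\item[(d)] Every word is equivalent to one of length less than $T$.
\end{itemize}
Consequently, Alg.~\ref{alg:test} solves Prob.~\ref{prob:main}. In setting (G), the bisimulation algorithm either stops in fewer than $T$ rounds or never stops.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:orbit}, (b) says that for all $u,v$ the words $uv^i$, $i\in\Z_+$, fall into finitely many classes. So (a) implies (b).

Assume (b). Let $u,y$ be words and let $v_0,\ldots,v_N$ be loops of $y$. If $A_y=0$, all the $uyv_i$ are equivalent. Otherwise, let $Y=\{g_{v_0},\ldots,g_{v_N}\}$ and let $H$ be as in \eqref{eq:H}. A product of elements of $Y$ equals $g_v$ for a loop $v$. We have $uyv^i\approx uyv^j$ for some $i<j$, so $g_v^{j-i}\in H$ by \eqref{eq:coset}. By Prop.~\ref{prop:index}, $Y$ meets at most $N$ cosets of $H$. Two of the words $uyv_i$ are therefore equivalent, which proves (c).

Prop.~\ref{prop:shorten}, applied repeatedly to prefixes, shows that (c) implies (d). Prop.~\ref{prop:orbit} shows that (d) implies (a).

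By \eqref{eq:right}, after iteration $k$ of Alg.~\ref{alg:test} the set $W$ represents all words of length at most $k$. If an iteration adds nothing, then $W$ represents all words. So the algorithm returns ``yes'' exactly when (d) holds. Finally, in setting (G), (d) implies that $\sim_{T-1}$ and $\sim_T$ coincide.
\end{proof}

\begin{example}[Example~\ref{ex:run} continued]
Near the origin, the triangle is the cone on which $x_1+x_2$ and $x_1-x_2$ are non-negative. The matrix $A_2$ multiplies these forms by $3/4$ and $1/4$, and $A_1$ is a scaled quarter turn. There are four classes of words, so a finite quotient exists. For the square, the preimage under $A_2^k$ is given near the origin by $3^k(x_1+x_2)\ge|x_1-x_2|$. These cones are distinct, so no finite quotient exists.
\end{example}

\begin{remark}
After a positive answer, the bisimulation algorithm stops and returns the coarsest quotient. Since no neighborhood of the origin is collapsed, this quotient is exact for properties of infinite trajectories, such as visiting a region infinitely often. In setting (S), the number of rounds also depends on the time needed to reach a small sublevel set. The bound in setting (G) needs rational entries, as a rotation by $2\pi/k$ observed through a half-plane shows.
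\end{remark}

\section{COMPLEXITY}\label{sec:complexity}

We now show that guessing an obstruction is optimal in the sense of complexity classes. The lower bound combines Paterson's matrix encoding of pairs of words \cite{Paterson} with a binary counter stored in a set of tokens, as in \cite{FK}.

\begin{theorem}\label{thm:complexity}
For rational switched linear systems with semialgebraic regions, Prob.~\ref{prob:main} is coNEXPTIME-complete in each of the settings (G) and (S). In (G), hardness holds with one polyhedral cone as the only region. In (S), it holds with one box, $V(x)=\|x\|_\infty$ and $\rho=1/2$. For fixed $n$, the problem is solvable in polynomial time in both settings.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Suppose that the regions are defined by $s$ polynomials of degree at most $d$, where $s,d\ge2$. The statement $w\approx w'$ is a sentence with a block of $n$ universal quantifiers, preceded in setting (S) by one existential quantifier for the radius of the neighborhood. It can be decided in time $(sd)^{O(n)}$ times a polynomial in $|w|+|w'|$ and the input size \cite{Renegar}. An obstruction of length at most $2T$ can thus be guessed and checked in exponential time. By Thm.~\ref{thm:main}, the problem is in coNEXPTIME. For fixed $n$, the number $T$ is constant, and Alg.~\ref{alg:test} runs in polynomial time.

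\emph{A hard problem.} We are given pairs $(\wa_i,\wb_i)$, $0\le i\le m$, of words over $\{1,2\}$, and an integer $k$ in unary. A \emph{match} is a sequence $i_1,\ldots,i_\ell$ in $\{1,\ldots,m\}$, with $0\le\ell<2^k$, such that
\[
\wa_0\wa_{i_1}\cdots\wa_{i_\ell}=\wb_0\wb_{i_1}\cdots\wb_{i_\ell}.
\]
The existence of a match is NEXPTIME-hard. Indeed, the usual polynomial-time reduction from acceptance to the modified Post correspondence problem \cite{HU} applies to nondeterministic machines. It gives no solution if the input is rejected. An accepting run within time $t$, with $t$ at least the input length, gives a solution with $O(t^2)$ pairs.

\emph{The counter.} Let $P=(\{1,\ldots,k\}\times\{0,1\})\cup\{\bot\}$. For $0\le t<2^k$, let $J_t\subset P$ consist of the pairs $(l,t_l)$, where $t_1,\ldots,t_k$ are the bits of $t$, lowest first. For $1\le j\le k$, define $\pi_j:P\to P$ by
\begin{align*}
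(l,1)&\mapsto(l,0), & (l,0)&\mapsto\bot\qquad(l<j),\\
(j,0)&\mapsto(j,1), & (j,1)&\mapsto\bot,
\end{align*}
with all other elements fixed. If $j$ is the position of the lowest zero bit of $t$, then $\pi_j(J_t)=J_{t+1}$. Otherwise $\bot\in\pi_j(J_t)$.

\emph{The subsystems.} Let $\nu(\wa)$ be the value of a word $\wa$ in base three. This map is injective on words over $\{1,2\}$. Define invertible matrices $M_i$ by their action on row vectors $\xi\in\R^3$:
\[
\xi M_i=\big(3^{|\wa_i|}\xi_1+\nu(\wa_i)\xi_3,\ 3^{|\wb_i|}\xi_2+\nu(\wb_i)\xi_3,\ \xi_3\big).
\]
Write the space of row vectors of dimension $6k+6$ as
\[
\R o\oplus\bigoplus_{p\in P}W_p\oplus\R z_1\oplus\R z_2,
\]
where each $W_p$ is a copy of $\R^3$ with elements $[\xi]_p$. The letters of $\Sigma$ are the pairs $(i,j)$, with $1\le i\le m$ and $1\le j\le k$, and one further letter $\tau$. Their matrices act on rows as follows.
\begin{itemize}
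\item Every matrix maps $z_1$ to $z_1+z_2$ and fixes $z_2$.
\item $A_{(i,j)}$ fixes $o$ and maps $[\xi]_p$ to $[\xi M_i]_{\pi_j(p)}$.
\item $A_\tau$ maps $o$ to $z_1$, maps $[\xi]_\bot$ to $(\xi_1-\xi_2)z_2$, and is zero on $W_p$ for $p\ne\bot$.
\end{itemize}
For $J\subseteq P$, let
\[
U(J,\xi)=\R o+\sum_{p\in J}W_p+\R[\xi]_\bot,
\]
and let $U_0=U(J_0,(\nu(\wa_0),\nu(\wb_0),1))$. We first take as region the subspace $U_0^\perp$ of states annihilated by $U_0$. Its preimage under $A_w$ is $(U_0A_w)^\perp$, so we must count the spaces $U_0A_w$.

\emph{Correctness.} We have $U(J,\xi)A_{(i,j)}=U(\pi_j(J),\xi M_i)$. If $\bot\in J$, then $U(J,\xi)$ does not depend on $\xi$. A word without $\tau$ avoids $\bot$ exactly when its second components increment the counter correctly, which forces its length to be less than $2^k$. Hence words without $\tau$ give finitely many spaces.

The space $U(J,\xi)A_\tau$ is $\R z_1$ if $\bot\notin J$ and $\xi_1=\xi_2$. Otherwise it is the plane $\R z_1+\R z_2$, which every matrix maps onto itself. The line $\R z_1$ has the infinitely many images $\R(z_1+tz_2)$, $t\in\Z_+$. So there are infinitely many spaces $U_0A_w$ if and only if there is a match.

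\emph{A full-dimensional region.} Let the rows of $C$ be a basis of $U_0$ together with its negatives. Pass to the subsystems $(x,y)\mapsto\varepsilon(A_\sigma x,Cx)$ and the region $\{y\ge0\}$. Here $\varepsilon>0$ is rational and makes all induced infinity norms at most $1/2$. The preimage of the region under a word $\sigma w$ is $\{(x,y)\mid x\in(U_0A_w)^\perp\}$. In setting (S), let $\mx$ be the unit cube and observe the box $\mx\cap\{y\ge0\}$. Distinct cones differ in every neighborhood of the origin. By Prop.~\ref{prop:orbit}, in both settings a finite bisimulation exists if and only if there is no match.
\end{proof}

The same construction shows that the bound on the number of rounds must be at least exponential in $n$.

\begin{proposition}\label{prop:lower}
For each $k\ge1$ there is a rational switched linear system in setting (G), with $n=6k+6$ and one linear subspace as region, on which the bisimulation algorithm stops but needs at least $2^k-1$ rounds. Its coarsest quotient has at least $2^{2^k-1}$ states.
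\end{proposition}
\begin{proof}
Use the region $U_0^\perp$, with $m=2$, $(\wa_0,\wb_0)=(1,2)$ and $(\wa_i,\wb_i)=(i,i)$. There is no match, so the family of spaces $U_0A_w$ is finite. It contains $2^{2^k-1}$ distinct spaces $U=U(J_{2^k-1},\xi)$, and these arise only from words of length $2^k-1$. Such a space contains no other member of the family, because the others contain $W_\bot$, contain $z_1$, or have the same dimension as $U$. So some point of $U^\perp$ lies in no other preimage of the region. These points are pairwise not bisimilar. Before round $2^k-1$, none of them is separated from a point that lies in no preimage at all.
\end{proof}

\section{POLYNOMIAL SYSTEMS AND THE LIMITS OF DECIDABILITY}\label{sec:limits}

\subsection{Polynomial subsystems with invertible Jacobians}

Compositions of polynomial maps have unbounded degree, so Prop.~\ref{prop:index} does not apply to them directly. We show that the Jacobians nevertheless control the number of classes. The proof uses Zariski closures of groups of jets, a standard tool for groups of local diffeomorphisms (see, e.g., \cite{MR}).

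\begin{theorem}\label{thm:poly}
Consider setting (S) with semialgebraic regions and rational polynomial subsystems whose Jacobians at the origin are invertible. Then $\TS_e$ has a finite bisimulation if and only if there are at most $N=4^n(2n)!$ classes of words. Hence Alg.~\ref{alg:test}, with $N$ in place of $T$, solves Prob.~\ref{prob:main}.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:orbit}, it suffices to show that if there are finitely many classes, then there are at most $N$. Let $\mathcal G$ be the group of germs at the origin generated by the $f_\sigma$. Its elements are analytic and semialgebraic. Composition with $f_\sigma$ maps the finite set of germs $h_w$ injectively into itself, so this set is the orbit of $h$ under $\mathcal G$. The number of classes is thus the index of $\mathcal H=\{\phi\in\mathcal G\mid h\circ\phi=h\text{ near }0\}$.

\emph{Step 1: jets.} Let $j_k\phi$ be the Taylor polynomial of order $k$ of $\phi$. Invertible $k$-jets that fix the origin form a real algebraic matrix group, through their action on polynomials modulo terms of degree greater than $k$. Jets with linear part $I$ are unipotent. Let $Z_k=\overline{j_k\mathcal G}$. We use the following consequence of (F1).
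\begin{itemize}
\item[($*$)] A semialgebraic subgroup of $Z_k$ that contains a finite-index subgroup of $j_k\mathcal G$ contains $Z_k^+$.
\end{itemize}
Indeed, its Zariski closure has finite index in $Z_k$.

By ($*$), truncation maps $Z_{k+1}^+$ onto $Z_k^+$. Let $\hat Z$ be the group of formal power series maps $\psi$ with $j_k\psi\in Z_k^+$ for all $k$. It maps onto each $Z_k^+$. The kernel of $Z_k\to Z_1$ is connected by (F3). Hence an element of $Z_k$ lies in $Z_k^+$ as soon as its linear part lies in $Z_1^+$. It follows that
\[
\mathcal G^+:=\{\phi\in\mathcal G\mid j_1\phi\in Z_1^+\}\subseteq\hat Z.
\]
Prop.~\ref{prop:index}, applied to the Jacobians with $H=Z_1^+$, gives $[\mathcal G:\mathcal G^+]\le N$. It remains to prove $\mathcal G^+\subseteq\mathcal H$. Put $\mathcal H^+=\mathcal H\cap\mathcal G^+$, which has finite index in $\mathcal G$.

\emph{Step 2: arcs.} Suppose $\phi\in\mathcal G^+\setminus\mathcal H$. The Nash curve selection lemma \cite[Sec.~8.1]{BCR} gives an analytic arc $\xi$ with $\xi(0)=0$ and $h(\phi(\xi(t)))\ne h(\xi(t))$ for all small $t>0$.

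The value of $h$ is a function of the signs of finitely many polynomials $p_1,\ldots,p_s$. We extend $h$ to formal arcs $\eta\in(t\R[[t]])^n$, taking the sign of a nonzero series to be that of its lowest nonzero coefficient. This is the extension of $h$ to the real closed field of Puiseux series. For $\kappa\in\mathcal H$, the identity $h\circ\kappa=h$ holds at all infinitesimal points over that field, by the Tarski--Seidenberg transfer principle. On formal arcs, the extension of $\kappa$ is formal composition. This is clear for the polynomial $f_\sigma$, and it follows for $f_\sigma^{-1}$ because $f_\sigma$ is injective on infinitesimal points.

Define $\chi(\psi)=h(\psi\circ\xi)$ for $\psi\in\hat Z$. Then
\begin{equation}\label{eq:chi}
\chi(\kappa\psi)=\chi(\psi)\qquad(\kappa\in\mathcal H^+,\ \psi\in\hat Z),
\end{equation}
and $\chi(\phi)\ne\chi(\mathrm{id})$. We obtain a contradiction by showing that $\chi$ is constant.

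\emph{Step 3: generic jets.} Each coefficient of the series $p_i(\psi(\xi(t)))$ is a polynomial in some jet of $\psi$. Discard the indices $i$ for which this series is zero for all $\psi\in\hat Z$. For each remaining $i$, let $c_i$ be the lowest coefficient that is not identically zero on $\hat Z$. Fix $k$ such that all $c_i$ are polynomials in $j_k\psi$, and let $c$ be their product. Since $Z_k^+$ is a connected analytic manifold, $\Omega=\{z\in Z_k^+\mid c(z)\ne0\}$ is open and dense in it. The signs of the $c_i$ define a locally constant semialgebraic function $\bar\chi$ on $\Omega$, with $\chi(\psi)=\bar\chi(j_k\psi)$ whenever $j_k\psi\in\Omega$.

Let $S$ be the semialgebraic set of all $a\in Z_k^+$ such that $\bar\chi(az)=\bar\chi(z)$ for all $z\in\Omega\cap a^{-1}\Omega$. By local constancy, it is equivalent to require this on some dense open set. So $S$ is a subgroup. It contains $j_k\mathcal H^+$, as we see by lifting $z$ to $\hat Z$ and using \eqref{eq:chi}. By ($*$), $S=Z_k^+$. Therefore $\bar\chi$ is constant.

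Finally, let $\psi\in\hat Z$ be arbitrary. The polynomial $a\mapsto c(a\,j_k\psi)$ is not identically zero on $Z_k^+$, and $Z_k^+\subseteq\overline{j_k\mathcal H^+}$ by ($*$). So $j_k(\kappa\psi)\in\Omega$ for some $\kappa\in\mathcal H^+$. By \eqref{eq:chi}, $\chi(\psi)$ equals the constant value of $\bar\chi$.
\end{proof}

\subsection{Undecidable cases}

The next result shows that $\rho<1$ cannot be relaxed to $\rho\le1$, even if a neighborhood of the origin is a single region as in \cite{GDLB}. The encoding of words by affine contractions is due to Dube \cite{Dube}.

\begin{theorem}\label{thm:marginal}
Prob.~\ref{prob:main} is undecidable for rational switched linear systems with $\|A_\sigma\|_\infty\le1$ on $\mx=[-1,1]^4$, with two fixed regions: $\md=\frac14\mx$ and a polytope $\mr\subset\mx\setminus\md$. In dimension eight, the same holds with all subsystems nilpotent, and hence individually stable.
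\end{theorem}
\begin{proof}
Given pairs $(\wa_i,\wb_i)$, $i\in\Sigma$, of nonempty words over $\{1,2\}$, it is undecidable whether $\wa_{i_1}\wa_{i_2}\cdots=\wb_{i_1}\wb_{i_2}\cdots$ for some infinite sequence of indices \cite{Ruohonen,Finkel}. Let $\ell$ be the largest length of these words, and let $\theta=10^{-\ell-1}$. Write $[\wa]\in[0,2/9]$ for the decimal fraction with digit string $\wa$. Define
\[
A_i=\begin{pmatrix}10^{-|\wa_i|}&0&0&[\wa_i]\\0&10^{-|\wb_i|}&0&[\wb_i]\\0&0&\theta&0\\0&0&0&1\end{pmatrix}
\]
and $\mr=\{x\in\mx\mid|x_1-x_2|\le x_3,\ x_4\ge1/2\}$. For $w=i_1\cdots i_k$, the matrix $A_w$ has the same form, with $\wa_w=\wa_{i_1}\cdots\wa_{i_k}$, $\wb_w=\wb_{i_1}\cdots\wb_{i_k}$ and $\theta^k$. For nonempty $w$, we have $\mx\cap A_w^{-1}\md=\mx\cap\{|x_4|\le1/4\}$. By Prop.~\ref{prop:orbit}, a finite bisimulation exists if and only if there are finitely many sets $\mr_w=\mx\cap A_w^{-1}\mr$.

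Suppose there is no infinite solution. By K\"onig's lemma, there is $\mu$ such that, for all long words $w$, the strings $\wa_w$ and $\wb_w$ differ within their first $\mu$ digits. Then $|[\wa_w]-[\wb_w]|\ge\frac79\,10^{-\mu}$. The first three diagonal entries of $A_w$ are at most $10^{-|w|}$. So $\mr_w$ is empty for all sufficiently long $w$.

Suppose there is an infinite solution, and let $w$ be its prefix of length $k$. Write the common infinite string as $\wa_w\wa'=\wb_w\wb'$. The point $(\frac34[\wa'],\frac34[\wb'],\frac12,\frac34)$ is interior to $\mr_w$, so $\mr_w$ has positive volume. For fixed $x_2,x_3,x_4$, the coordinate $x_1$ of a point of $\mr_w$ lies in an interval of length $2\theta^k10^{|\wa_w|}\le2\cdot10^{-k}$. The volumes thus tend to zero, and there are infinitely many sets $\mr_w$.

For the last claim, use the subsystems $(x,x')\mapsto(A_ix',0)$ and $(x,x')\mapsto(0,x)$ on $\mx\times\mx$, with regions $\mr\times\mx$ and $\md\times\md$. Each subsystem has square zero. A nonzero product of them sends $(x,x')$ to $(A_w\bar x,0)$ or $(0,A_w\bar x)$, where $\bar x$ is $x$ or $x'$. The resulting observation is determined by $h_w(\bar x)$. Moreover, $h_w(x')$ itself occurs for every nonempty $w$. So the new system has a finite bisimulation if and only if the old one does.
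\end{proof}

Singular matrices are allowed in Thm.~\ref{thm:main}. In contrast, singular Jacobians cannot be allowed in Thm.~\ref{thm:poly}.

\begin{theorem}\label{thm:singular}
In each of the settings (G) and (S), Prob.~\ref{prob:main} is undecidable for rational quadratic subsystems in dimension six, with one region defined by linear equations and their negations.
\end{theorem}
\begin{proof}
Consider a deterministic two-counter machine with configurations $c=(c_0,c_1,c_2)\in\Z_+^3$, where $c_0$ is the control state. A transition $\sigma$ requires $c_0=q_\sigma$, may test $c_i=0$ or $c_i\ne0$ for one counter $i$, and adds a vector $\delta_\sigma\in\Z^3$. It is undecidable whether finitely many configurations are reachable from the initial one. Otherwise we could decide halting \cite{Minsky}, because a machine with infinitely many does not halt, and one with finitely many can be run until it halts or repeats.

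Use the state $(z,t,e,d)$, with $z=(z_0,z_1,z_2)$, and let
\[
\mr_c=\{z=tc,\ t\ne0,\ e=0,\ d\ne0\}.
\]
For a transition $\sigma$, put $z'=z-t\delta_\sigma$. Let $p_\sigma=z_i'$ if $\sigma$ tests $c_i=0$, and $p_\sigma=0$ otherwise. Let $p'_\sigma=z_i'$ if $\sigma$ tests $c_i\ne0$, and $p'_\sigma=t$ otherwise. Define
\[
f_\sigma=\varepsilon\big(z',\ t,\ e^2+(z_0'-q_\sigma t)^2+p_\sigma^2,\ d\,p'_\sigma\big).
\]
We choose a rational $\varepsilon>0$ so small that $\|f_\sigma(x)\|_\infty\le\frac12\|x\|_\infty$ on the unit cube, which gives setting (S).

The set $f_\sigma^{-1}(\mr_c)$ equals $\mr_{c+\delta_\sigma}$ if $\sigma$ is enabled at $c$, and is empty otherwise. Take the set $\mr_c$ of the initial configuration as the region. Its nonempty preimages are exactly the sets $\mr_c$ of the reachable configurations. These are pairwise disjoint nonempty cones, so they differ in every neighborhood of the origin. The claim follows from Prop.~\ref{prop:orbit}.
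\end{proof}

\section{CONCLUSIONS}\label{sec:concl}

We showed that the existence of a finite bisimulation is coNEXPTIME-complete for rational switched linear systems with semialgebraic regions, both on the whole state space and on a compact sublevel set of a strictly contracting Lyapunov function. On the whole space, the bisimulation algorithm can be abandoned after a number of rounds that depends only on the dimension. In the stable setting, decidability extends to polynomial subsystems with invertible Jacobians at the origin, and neither invertibility nor strict contraction can be dropped. We leave two questions open. The best bound on the number of rounds lies between $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$. Also, a finite quotient may appear once the labels of the transitions are erased, and our test does not decide whether this happens.

\end{document}
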